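# The Exact Convergence Exponents of Primal-Dual Steps in Frank-Wolfe Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Martínez-Rubio and Pokutta proposed choosing the Frank-Wolfe step size by greedily minimizing a primal-dual gap, and proved that this gap is $O(1/t)$. We ask how fast the objective converges under these steps. On every polytope, for a smooth strongly convex objective with condition number $\kappa$, the primal-dual short step has error $O(t^{-1-1/(2\kappa-1)})$ and the primal-dual line search has error $O(t^{-1-1/\sqrt\kappa})$. Neither exponent can be improved. Both rules thus escape Wolfe's lower bound for ordinary short steps and line search. The primal-dual line search attains $O(1/t^2)$ if the Hessian is Hölder continuous, and for every convex quadratic. Finally, a variant of the short step with a looser gap attains $O(1/t^2)$ for every $\kappa$, while keeping the linear rate of ordinary short steps on strongly convex sets with nonvanishing gradient.

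## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathcal X} f(x),$$
with $\mathcal X$ compact and convex and $f$ convex and smooth. The Frank-Wolfe (FW) algorithm (Frank & Wolfe, 1956; Levitin & Polyak, 1966) calls a linear minimization oracle (LMO) on the current gradient and moves toward the answer. Its usual feedback rules, line search and the short step, maximize the actual or guaranteed decrease of $f$. When the solution lies inside a proper face of a polytope, they can be held to convergence exponent $1$, even for strongly convex $f$. This is Wolfe's lower bound.

Martínez-Rubio & Pokutta (2025) introduced two rules that are greedy for a computable primal-dual gap instead, and proved the rate $O(1/t)$ for both. In their experiments the new short step did not outperform the ordinary one, which they related to this lower bound.

The primal-dual gap, however, only bounds the error from above. *Are primal-dual steps subject to Wolfe's lower bound, and if not, what is their true rate?*

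### Contribution

**Exact exponents.** We determine the worst-case exponent of both rules on polytopes (Theorems 3.1 and 4.1). The upper bounds hold at every iterate and need no strict complementarity.

| Step size | Exponent $p$ in $f(x_t)-f^*=O(t^{-p})$ |
|---|---|
| ordinary short step or line search (known) | $1$ |
| primal-dual short step | $1+\frac1{2\kappa-1}$ |
| primal-dual line search | $1+\frac1{\sqrt\kappa}$ |
| primal-dual line search, Hölder Hessian | $2$ |
| model step (introduced here) | $2$ |

**Second-order regularity.** The primal-dual line search needs no parameters, and its exponent depends on the regularity of the Hessian. It is $2$ for Hölder Hessians (Theorem 3.2), but comes arbitrarily close to $1+1/\sqrt\kappa$ for piecewise quadratics.

**One rule for flat and curved sets.** The model step costs the same as an ordinary short step. It has rate $O(1/t^2)$ on polytopes and converges linearly on strongly convex sets with nonvanishing gradient (Proposition 3.4). We know of no published step-size rule for vanilla FW with both guarantees.

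### Related Work

The lower bound for ordinary steps is due to Canon & Cullum (1968) and Wolfe (1970); see also Guélat & Marcotte (1986). Away steps remove it and give linear convergence (Lacoste-Julien & Jaggi, 2015). We change only the step size of vanilla FW. Line searches on a duality gap recursion also appear in Peña (2019) and Gutman & Peña (2023).

Step sizes fixed in advance can escape Wolfe's bound. Rates $O(1/t^2)$ under nondegeneracy assumptions were proved by Bach (2021) and Wirth et al. (2023, 2024). Harks (2026b) allows degenerate solutions, for variational inequalities with $C^1$ operators, and gives matching lower bounds for prescribed schedules. For primal-dual steps the schedule depends on the trajectory, and its decay has to be determined.

One ingredient of our analysis, Proposition 3.3, is a form of the perceptron cycling theorem (Block & Levin, 1970). Its closest predecessor is the weighted cycling theorem of Harks (2026a), which bounds a recursion with linear scores by its largest step. We include a proof because we need this principle for gradients that are only Lipschitz. Our hard instance uses the asymmetric squared loss of Newey & Powell (1987). Symmetric cycles on piecewise quadratics were used for the heavy-ball method by Goujaud et al. (2025).

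## 2. Preliminaries

Except in Proposition 3.4, $\mathcal X$ is a polytope, the LMO returns vertices with arbitrary tie-breaking, and
$$f(x)=\varphi(Bx)+\langle b,x\rangle .\tag{1}$$
Here $B$ is a linear map, and $\varphi$ is $\mu$-strongly convex and $L$-smooth on a whole Euclidean space. This covers strongly convex objectives, with $B=I$ and $b=0$. It also covers all convex quadratics, with $\mu=L=1$.

Write $\kappa=L/\mu$, $|x|=\|Bx\|_2$ and $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We use the standard inequalities
$$\tfrac\mu2|y-x|^2\le D_f(y,x)\le\tfrac L2|y-x|^2,\qquad \|\nabla\varphi(By)-\nabla\varphi(Bx)\|_2^2\le 2L\,D_f(y,x).\tag{2}$$
Fix a minimizer $x^*$ with value $f^*$, and set
$$D=\max_{x,y\in\mathcal X}|x-y|,\qquad \rho=\min\{|v-x^*|: v\text{ a vertex},\ Bv\ne Bx^*\}.$$
We assume $D>0$, since otherwise one LMO call solves the problem.

Starting from $x_0\in\mathcal X$ with $\gamma_0=1$, FW computes
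$$v_t\in\arg\min_{v\in\mathcal X}\langle\nabla f(x_t),v\rangle,\qquad d_t=v_t-x_t,\qquad x_{t+1}=x_t+\gamma_td_t .$$
Let $h_t=f(x_t)-f^*$, $g_t=-\langle\nabla f(x_t),d_t\rangle$ and $\delta_t=D_f(x_{t+1},x_t)$. By convexity,
$$L_t=(1-\gamma_t)L_{t-1}+\gamma_t\big(f(x_t)-g_t\big)$$
is a lower bound on $f^*$. Since $f(x_{t+1})=f(x_t)-\gamma_tg_t+\delta_t$, the gap $G_t=f(x_{t+1})-L_t$ satisfies
$$G_0=e_0,\qquad G_t=(1-\gamma_t)G_{t-1}+e_t,\tag{3}$$
with $e_t=\delta_t$. More generally, defining $G_t$ by (3) with any $e_t\ge\delta_t$ gives a certificate $h_{t+1}\le G_t$.

We study three rules for $t\ge1$. The first two are those of Martínez-Rubio & Pokutta (2025).

- **Primal-dual short step (SS).** Take $\gamma_t=\min\{1,G_{t-1}/(L|d_t|^2)\}$ and $e_t=\delta_t$.
- **Primal-dual line search (LS).** Let $\gamma_t$ minimize $(1-\gamma)G_{t-1}+D_f(x_t+\gamma d_t,x_t)$ over $[0,1]$, and take $e_t=\delta_t$.
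- **Model step (MS).** Take $\gamma_t=\min\{1,G_{t-1}/(L|d_t|^2)\}$ and $e_t=\frac L2\gamma_t^2|d_t|^2$.

The formulas for $e_t$ also apply at $t=0$, and $\gamma_t=1$ if $|d_t|=0$. If $G_t=0$, then $x_{t+1}$ is optimal and the run stops. Note that LS does not depend on the representation (1).

## 3. Primal convergence of primal-dual steps

The rates are governed by the fraction of the decrease $\gamma_tG_{t-1}$ that is given back as error. For a step with $\gamma_t<1$, define
$$\theta_t=\frac{e_t}{\gamma_tG_{t-1}},\qquad\text{so that}\qquad G_t=\big(1-(1-\theta_t)\gamma_t\big)G_{t-1}.\tag{4}$$
The weight of old vertices in the iterate shrinks by $1-\gamma_t$, which is faster than the gap shrinks. If $\theta_t\ge\theta$, this weight decays at least like $G_t^{1/(1-\theta)}$. We show that on a polytope the error does too.

**Theorem 3.1.** *For every starting point and every $t\ge0$,*
$$f(x_{t+1})-f^*\le\frac{8K\kappa^2LD^4}{\rho^2\,(t+3)^{p}},\qquad p=\begin{cases}1+\frac1{2\kappa-1}&\text{for SS},\\[2pt] 1+\frac1{\sqrt\kappa}&\text{for LS},\\[2pt] 2&\text{for MS},\end{cases}$$
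*where $K$ is the constant of Proposition 3.3. In particular, LS has error $O(1/t^2)$ for every convex quadratic on every polytope.*

A small $\theta_t$ in LS requires the curvature to rise sharply within one step. For a regular Hessian this stops happening once the steps are short.

**Theorem 3.2.** *If $\varphi$ has a Hölder continuous Hessian on $B\mathcal X$, then LS satisfies $f(x_t)-f^*=O(1/t^2)$.*

Both proofs use the following fact: for the primal error, the sum in (3) can be replaced by a maximum.

**Proposition 3.3.** *There is $K=K(\mathcal X,f)$ such that FW with $\gamma_0=1$ and arbitrary $\gamma_t\in[0,1]$ satisfies $h_{t+1}\le K\varepsilon_t$, where*
$$\varepsilon_{-1}=0,\qquad\varepsilon_t=\max\big\{(1-\gamma_t)\varepsilon_{t-1},\ \delta_t\mathbf 1_{\{Bv_t\ne Bx^*\}}\big\}.$$

Our value of $K$ is exponential in the dimension. Some dependence on the dimension is unavoidable, by the sparsity lower bound on the simplex (Jaggi, 2013).

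The three rules also retain linear convergence on curved sets. The hypothesis below holds when $\mathcal X$ is strongly convex and $\nabla f$ has no zero on $\mathcal X$ (Levitin & Polyak, 1966).

**Proposition 3.4.** *Let $\mathcal X$ be compact and convex, and let $f$ be convex and $L$-smooth in a norm $|\cdot|$. Suppose that $L|d_t|^2\le Ng_t$ for all $t$, with $N\ge1$. Then*
$$G_t\le2G_0\Big(1-\frac1{2N}\Big)^t\ \text{ for SS and MS},\qquad G_t\le G_0\Big(1-\frac1{4N^2}\Big)^t\ \text{ for LS}.$$

The factor $1-\frac1{2N}$ is the usual one for ordinary short steps. A schedule fixed in advance cannot combine this with Theorem 3.1. To converge on polytopes it needs $\gamma_t\to0$. The lower bound $\langle\nabla f(x^*),x_t-x^*\rangle$ on $h_t$ retains at least a fraction $1-\gamma_t$ of its value at each step, so it is then either eventually zero or decays subexponentially.

The proofs for this section are in Appendix A.

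## 4. Tightness of the exponents

In this section $B=I$.

**Theorem 4.1.** *Let $\kappa\ge1$ and $\eta>0$. Each of the following holds for some polytope, starting point, and $1$-strongly convex, $\kappa$-smooth objective.*

1. *SS has error $\Omega\big(t^{-1-1/(2\kappa-1)}\big)$.*
2. *LS has error $\Omega\big(t^{-1-1/\sqrt\kappa-\eta}\big)$.*

Each instance is fixed and does not depend on $t$. The first is a triangle. The second needs every step to meet curvature close to $1$ and then curvature close to $\kappa$, in the worst proportion, at every scale. We achieve this with a homogeneous objective on a simplex, for which the rescaled iterates converge to an attracting cycle.

The next proposition gives the limits of step-size rules. Part 2 is the argument behind Wolfe's bound; for prescribed schedules, compare Harks (2026b).

**Proposition 4.2.** *Suppose that $x^*$ is not a vertex.*

1. *For SS, LS and MS, we have $G_t=\Theta(1/t)$, $\gamma_t=\Theta(1/t)$ and $\max\{h_t,h_{t+1}\}=\Omega(1/t^2)$.*
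2. *Take arbitrary steps in $[0,1]$, and suppose infinitely many iterates lie outside a fixed face containing $x^*$. Then $h_t$ is not $o(1/t^2)$. If also $\gamma_t\le g_t/(L|d_t|^2)$ for all large $t$, then $h_t$ is not $o(1/t)$.*

Thus the exponent $2$ is optimal among runs that do not end up in the solution's face. By part 1, the speed-up is invisible in the certificate. It also has a price: primal-dual steps lose the linear rate that ordinary short steps have at interior solutions.

**Remark 4.3 (Tighter gaps give slower algorithms).** Suppose the numerator in SS is replaced by the gap to the best lower bound so far, $f(x_t)-\max_{s\le t}(f(x_s)-g_s)$. This is at most $g_t$, so Wolfe's bound returns. The same step formula therefore has exponent at most $1$ with the best lower bound, $1+\frac1{2\kappa-1}$ with the averaged one, and $2$ with the still looser gap of MS.

The proofs for this section are in Appendix B.

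## A. Proofs for the upper bounds

### A.1. One-step estimates

**Lemma A.1.** *Let $t\ge1$. Each of the three rules satisfies the following.*

1. *$G_t\le(1-\gamma)G_{t-1}+\frac L2\gamma^2|d_t|^2$ for all $\gamma\in[0,1]$. Hence $G_t\le G_{t-1}$ and $G_t\le 2LD^2/(t+3)$.*
2. *$\mu\gamma_t|d_t|^2\le G_{t-1}$. If $\gamma_t<1$, then also $G_{t-1}\le L\gamma_t|d_t|^2$.*
3. *$1-\gamma_t\le(G_t/G_{t-1})^p$, with $p$ as in Theorem 3.1.*

*Proof.* The first inequality follows from smoothness and the choice of $\gamma_t$. Taking $\gamma=0$ gives monotonicity. Starting from $G_0\le LD^2/2$, induction with $\gamma=2/(t+2)$ gives
$$G_t\le \frac{2LD^2(t+1)}{(t+2)^2}\le\frac{2LD^2}{t+3}.$$

Part 2 is immediate for SS and MS. For LS, let $\omega(\gamma)=D_f(x_t+\gamma d_t,x_t)$. Then $\omega'(0)=0$, and the difference quotients of $\omega'$ lie in $[\mu|d_t|^2,L|d_t|^2]$. Optimality gives $\gamma_t>0$ and $\omega'(\gamma_t)\le G_{t-1}$, with equality if $\gamma_t<1$. Part 2 follows.

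Part 3 is trivial if $\gamma_t=1$, so let $\gamma_t<1$. For SS and MS we have $\gamma_tG_{t-1}=L\gamma_t^2|d_t|^2$, which gives $\theta_t\ge\frac1{2\kappa}$ and $\theta_t=\frac12$, respectively.

For LS, put $u(s)=\omega'(s\gamma_t)/(\gamma_t|d_t|^2)$. This function is Lipschitz, with $u(0)=0$ and $\mu\le u'\le L$ almost everywhere, and $\theta_t=\int_0^1u(s)\,ds/u(1)$. For any $\theta\in[0,1]$, integration by parts gives
$$(\theta_t-\theta)\,u(1)=\int_0^1(1-\theta-s)\,u'(s)\,ds\ \ge\ \frac{\mu(1-\theta)^2-L\theta^2}2 .\tag{5}$$
The right side vanishes at $\theta=1/(1+\sqrt\kappa)$, so $\theta_t\ge1/(1+\sqrt\kappa)$.

In all three cases $1-\theta_t\le1/p$. By (4) and concavity, $G_t/G_{t-1}\ge1-\gamma_t/p\ge(1-\gamma_t)^{1/p}$. ∎

**Lemma A.2.** *For each rule and $t\ge0$, if $Bv_t\ne Bx^*$, then $\delta_t\le CG_t^2$ with $C=2L/(\mu\rho)^2$.*

*Proof.* Let $\Delta=\gamma_t|d_t|$. Multiply $\rho\le|v_t-x^*|\le(1-\gamma_t)|d_t|+|x_{t+1}-x^*|$ by $\mu\Delta$ to get
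$$\mu\rho\Delta\le(1-\gamma_t)\mu\gamma_t|d_t|^2+\tfrac\mu2\Delta^2+\tfrac\mu2|x_{t+1}-x^*|^2 .$$
The first term is zero for $t=0$, and at most $(1-\gamma_t)G_{t-1}$ otherwise, by Lemma A.1. The second is at most $e_t$, by (2). The third is at most $h_{t+1}\le G_t$, by (2) and optimality of $x^*$. Hence $\mu\rho\Delta\le2G_t$, and $\delta_t\le L\Delta^2/2$ finishes the proof. ∎

### A.2. Proof of Proposition 3.3

We may assume $f^*=0$.

*The potential.* Let $\mathcal E$ be the set of differences of adjacent vertices. Let $\mathcal U$ be the finite family of subspaces $U$ that are spanned by subsets of $\mathcal E$ and satisfy $b\perp U\cap\ker B$. It contains $\{0\}$. For $U\in\mathcal U$, set
$$k(U)=\dim BU\le r:=\dim B\mathcal X,\qquad f_U(x)=\min_{z\in x+U}f(z).$$
The minimum is attained, because $f(x+u)$ is a strongly convex function of $Bu$ for $u\in U$.

We define two constants from the pairs $(U,e)\in\mathcal U\times\mathcal E$.

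- Over pairs with $Be\notin BU$, let $\sigma>0$ be the least value of $\operatorname{dist}(Be,BU)/|e|$.
- If $Be=Bu$ with $u\in U$, the number $\langle b,e-u\rangle$ does not depend on the choice of $u$. Let $\beta$ be the least positive number of this form, or $\infty$ if there is none.

Put $\Lambda=1+\sqrt\kappa/\sigma$, $c_k=(\Lambda^k-1)^2$ and $\bar\varepsilon=\beta^2/(2LD^2\Lambda^{2r})$. Since $\sqrt{c_{k+1}}=\sqrt{c_k}+\Lambda^k\sqrt\kappa/\sigma$,
$$c_{k+1}\ge c_k+\kappa\Lambda^{2k}/\sigma^2.\tag{6}$$
Define
$$F(x,\varepsilon)=\max_{U\in\mathcal U}\big\{f_U(x)-(c_r-c_{k(U)})\varepsilon\big\},\qquad\text{so that}\qquad f(x)-c_r\varepsilon\le F(x,\varepsilon)\le f(x).$$
We claim that whenever $\varepsilon_t<\bar\varepsilon$,
$$F(x_{t+1},\varepsilon_t)\le(1-\gamma_t)F(x_t,\varepsilon_{t-1}).\tag{7}$$

*Reduction to a sign condition.* Write $x=x_{t+1}$ and $\varepsilon=\varepsilon_t$. Among the maximizers defining $F(x,\varepsilon)$, choose $U$ with the largest $k=k(U)$. Let $z$ attain $f_U(x)$ and put $q=\nabla f(z)$, so $q\perp U$.

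The affine function $\ell(y)=f(z)+\langle q,y-z\rangle$ lies below $f$ and is constant along $U$. Hence $\ell\le f_U$ and $\ell(x)=f_U(x)$. Suppose that
$$\langle q,v_t-x^*\rangle\le0.\tag{8}$$
Then $\ell(v_t)\le\ell(x^*)\le0$, and
$$f_U(x)=(1-\gamma_t)\ell(x_t)+\gamma_t\ell(v_t)\le(1-\gamma_t)f_U(x_t).$$
Together with $\varepsilon_t\ge(1-\gamma_t)\varepsilon_{t-1}$, this gives (7).

*Proof of (8).* If $Bv_t=Bx^*$, then $\langle q,v_t-x^*\rangle=\langle\nabla f(x_t),v_t-x^*\rangle\le0$.

Otherwise $\delta_t\le\varepsilon$. Suppose (8) fails. Then $v_t$ does not minimize $\langle q,\cdot\rangle$, so it has a neighbor $v'$ such that $e=v_t-v'$ satisfies $\langle q,e\rangle>0$. The LMO gives $\langle\nabla f(x_t),e\rangle\le0$. Comparing $U$ with $\{0\}$ shows that $D_f(x,z)=f(x)-f(z)\le c_k\varepsilon$. Applying the last inequality of (2) to $(x,z)$ and to $(x,x_t)$ yields
$$0<\langle q,e\rangle\le\langle q-\nabla f(x_t),e\rangle\le(\sqrt{c_k}+1)\sqrt{2L\varepsilon}\,|e|=\Lambda^k\sqrt{2L\varepsilon}\,|e|.\tag{9}$$

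If $Be=Bu$ for some $u\in U$, then $\langle q,e\rangle=\langle b,e-u\rangle\ge\beta$. This contradicts (9), since $\varepsilon<\bar\varepsilon$.

So $Be\notin BU$. Then $U'=U+\mathbb Re$ has the same intersection with $\ker B$ as $U$, so $U'\in\mathcal U$, and $k(U')=k+1$. For $u\in U$ and $\tau\in\mathbb R$, (2) and (9) give
$$f(z+u+\tau e)\ge f(z)+\tau\langle q,e\rangle+\tfrac\mu2\sigma^2\tau^2|e|^2\ge f_U(x)-\kappa\Lambda^{2k}\varepsilon/\sigma^2 .$$
By (6), $U'$ is also a maximizer, contradicting the choice of $U$. This proves (8).

*Conclusion.* Let $K_0=\max_{\mathcal X}f/\bar\varepsilon$, which is $0$ if $\bar\varepsilon=\infty$. We show by induction that $F(x_{t+1},\varepsilon_t)\le K_0\varepsilon_t$. If $\varepsilon_t\ge\bar\varepsilon$, this follows from $F\le f$. Otherwise it follows from (7), whose right side is zero at $t=0$.

Thus $K=K_0+c_r$ works. When $b=0$ we have $\beta=\infty$, so $K\le(1+\sqrt\kappa/\sigma)^{2r}$. ∎

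### A.3. Convergence rates

*Proof of Theorem 3.1.* Since $p\le2$ and $G_t\le G_0$, Lemmas A.1(3) and A.2 give by induction
$$\varepsilon_t\le CG_0^{2-p}G_t^p.$$
Proposition 3.3 and Lemma A.1(1) then yield
$$h_{t+1}\le KC\Big(\frac{LD^2}2\Big)^2\Big(\frac4{t+3}\Big)^p\le\frac{8K\kappa^2LD^4}{\rho^2(t+3)^p}.\qquad∎$$

*Proof of Theorem 3.2.* Let the Hessian be $\alpha$-Hölder with constant $M$, where $0<\alpha\le1$. Consider a step with $\gamma_t<1$. In the identity in (5) with $\theta=\frac12$, we may subtract the constant $u'(0)$ from $u'(s)$. Using $u(1)\ge\mu$ and $\mu\gamma_t^2|d_t|^2\le G_{t-1}$, we get
$$\big|\theta_t-\tfrac12\big|\le\eta_t:=\frac M{4\mu}\Big(\frac{G_{t-1}}\mu\Big)^{\alpha/2}.$$
Take $t$ large enough that $\eta_t\le\frac18$. Then $G_{t-1}-G_t\ge\gamma_tG_{t-1}/4$, and by concavity
$$G_{t-1}^{\alpha/2}-G_t^{\alpha/2}\ge\tfrac\alpha8\gamma_tG_{t-1}^{\alpha/2}.$$
So $\eta_t\gamma_t$ is summable over these steps. Moreover, (4) gives
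$$(G_t/G_{t-1})^2\ge(1-\gamma_t/2)^2(1-2\eta_t\gamma_t)^2\ge(1-\gamma_t)(1-4\eta_t\gamma_t).$$
By Lemma A.2, the ratio $R_t=\varepsilon_t/G_t^2$ therefore satisfies $R_t\le\max\{C,R_{t-1}/(1-4\eta_t\gamma_t)\}$ at these steps. At steps with $\gamma_t=1$ we have $R_t\le C$. Hence $R_t$ is bounded, and $h_{t+1}=O(G_t^2)=O(1/t^2)$. ∎

*Proof of Proposition 3.4.* Write $Q=L|d_t|^2\le Ng_t$. For SS and MS, let $\Phi_t=G_t+h_{t+1}\le2G_t$. Smoothness gives
$$\Phi_t-\Phi_{t-1}\le-\gamma_tG_{t-1}-\gamma_tQ/N+\gamma_t^2Q\le-G_{t-1}/N .$$
The last step is an equality if $\gamma_t=G_{t-1}/Q$, and it follows from $Q\le G_{t-1}$ if $\gamma_t=1$. Hence $\Phi_t\le(1-\frac1{2N})\Phi_{t-1}$.

For LS, we have $G_{t-1}\ge h_t\ge f(x_t)-f(x_t+d_t/N)\ge g_t/(2N)$, so $Q\le2N^2G_{t-1}$. Now take $\gamma=1/(2N^2)$ in the first inequality of Lemma A.1, which uses only smoothness. ∎

## B. Proofs for the lower bounds

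### B.1. Proof of Proposition 4.2

Whenever $h_t\to0$, we have $x_t\to x^*$, so $|d_t|\ge\rho/2$ for large $t$.

*Part 1.* The gap never vanishes, since $G_t=0$ would force $\gamma_t=1$ and make the vertex $v_t$ optimal. Lemma A.1(2) gives $\gamma_t=\Theta(G_{t-1})$. Then $G_t\ge(1-\gamma_t)G_{t-1}$ implies $1/G_t-1/G_{t-1}=O(1)$. With Lemma A.1(1), it follows that $G_t$, $\gamma_t$ and $|x_{t+1}-x_t|$ are all $\Theta(1/t)$. Strong convexity gives the bound on $\max\{h_t,h_{t+1}\}$.

*Part 2.* Each of the two rates would imply $\sum_{s=t}^{2t}\gamma_s\to0$. If $h_t=o(1/t^2)$, then $|x_{t+1}-x_t|=o(1/t)$, so $\gamma_t=o(1/t)$. Under the additional bound on $\gamma_t$, smoothness gives $h_s-h_{s+1}\ge\frac L2\gamma_s^2|d_s|^2$. Then $h_t=o(1/t)$ implies $\sum_{s\ge t}\gamma_s^2=o(1/t)$, and Cauchy–Schwarz applies.

Let $\chi$ be affine, nonnegative on $\mathcal X$, and zero there exactly on the given face. Then $\chi(x_{t+1})\ge(1-\gamma_t)\chi(x_t)$. Starting from a late iterate outside the face, we obtain $\chi(x_t)\ge t^{-o(1)}$. This contradicts $\chi(x_t)=O(|x_t-x^*|)=O(t^{-1/2})$. ∎

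### B.2. Proof of Theorem 4.1 for the short step

Take
$$\mathcal X=\operatorname{conv}\{(-1,0),(1,0),(\tfrac98,\tfrac18)\},\qquad f(y,z)=\tfrac12(y^2+z^2)+\tfrac z{16},\qquad x_0=(-\tfrac18,0),$$
and run SS with $L=\kappa$. The solution is the origin. The first LMO call returns $(\frac98,\frac18)$, so $G_0=\frac{101}{128}<1$.

If $y_t\ne0$, the first coordinate of $v_t$ has the opposite sign. Every vertex has first coordinate of absolute value at least $1$. So $|d_t|\ge1$, and $\gamma_t\le G_0<1$ for all $t\ge1$. Consequently
$$h_{t+1}\ge\frac{z_{t+1}}{16}\ge\frac1{128}\prod_{s=1}^t(1-\gamma_s).$$
Here $\theta_s=\frac1{2\kappa}$ exactly, so $G_t=G_0\prod_{s=1}^t(1-\gamma_s/p)$ with $p=1+\frac1{2\kappa-1}$. By Proposition 4.2(1), $\sum_s\gamma_s^2<\infty$. Hence $\prod_{s=1}^t(1-\gamma_s)=\Theta(G_t^p)=\Theta(t^{-p})$. ∎

To make $\kappa$ the exact condition number, add a coordinate $w\in[0,1]$ with cost $\kappa w^2/2+w$ and start at $w=0$. The run is unchanged.

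### B.3. Proof of Theorem 4.1 for the line search

For $\kappa=1$, LS and SS coincide. Let $\kappa>1$. Since LS does not use $L$ and $\eta$ is arbitrary, we may decrease $\kappa$ slightly and assume it is irrational.

**Step 1: a homogeneous objective.** Fix $m\ge4$ and let $H=\{y\in\mathbb R^m:\sum_iy_i=0\}$. Let $w_i$ be the orthogonal projection of the $i$-th unit vector onto $H$. For $y\in H$, define
$$f_0(y)=\min_{c\in\mathbb R}\sum_{i=1}^m\psi(y_i-c),\qquad\psi(s)=\tfrac12s^2+\tfrac{\kappa-1}2\max\{s,0\}^2 .$$
The sum equals $\frac12\|y\|^2$ plus a jointly convex function of $(y,c)$, so $f_0$ is $1$-strongly convex. Fixing $c$ at its optimal value gives a $\kappa$-smooth upper bound that touches $f_0$ at $y$. So $f_0$ is $\kappa$-smooth, with gradient $q(y)$ given by
$$q_i(y)=\psi'(y_i-c),\qquad\sum_iq_i(y)=0.$$
The function $f_0$ is permutation invariant and positively homogeneous of degree $2$. Also $\langle q(y),w_i\rangle=q_i(y)$, which is least at the smallest coordinate of $y$.

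**Step 2: an attracting cycle.** Let $S(y_1,\dots,y_m)=(y_2,\dots,y_m,y_1)$. For $\xi\in H$, define $T(\xi)=S(\xi+aw_1)$, where $a$ is the unique solution of
$$\langle q(\xi+aw_1)-q(\xi),w_1\rangle=1,\qquad\text{equivalently}\qquad q_m(T(\xi))-q_1(\xi)=1.\tag{10}$$
Let $\xi_i^*=\lambda(i-\frac{m+1}2)$, with $\lambda>0$ chosen so that $q_m(\xi^*)-q_1(\xi^*)=1$. Then $T(\xi^*)=\xi^*$, with $a=a^*:=m\lambda$.

The optimal $c$ at $\xi^*$ satisfies $mc=(\kappa-1)\sum_i\max\{\xi^*_i-c,0\}$. Hence $\xi_2^*<0<c<\xi_m^*$. Moreover $c\ne\xi_j^*$ for every $j$, since equality would give $j(j-1)=\kappa(m-j)(m-j+1)$, which is impossible for irrational $\kappa$.

It follows that near $\xi^*$ the gradient is linear:
$$q_i(y)=k_i\Big(y_i-\frac1W\sum_jk_jy_j\Big),\qquad W=\sum_jk_j,$$
where $k_i\in\{1,\kappa\}$, $k_1=k_2=1$ and $k_m=\kappa$. So $T$ is affine near $\xi^*$.

Identify $H$ with $\mathbb R^m$ modulo constant vectors. By (10), the linear part of $T$ sends $(y_1,\dots,y_m)$ to $(y_2,\dots,y_{m+1})$, where
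$$\kappa(W-\kappa)\,y_{m+1}=(W-1)\,y_1+\sum_{i=2}^m(\kappa k_{i-1}-k_i)\,y_i .$$
The coefficients on the right are nonnegative and sum to $\kappa(W-\kappa)$. Those of $y_1$ and $y_2$ are positive. The matrix of this map on $\mathbb R^m$ is therefore stochastic and irreducible. It is aperiodic, since its graph has cycles of lengths $m$ and $m-1$.

By the Perron–Frobenius theorem, its spectral radius modulo constants is below $1$. Hence $T$ is a contraction near $\xi^*$ in some norm $\|\cdot\|_\circ$.

Since $f_0(\xi^*+a^*w_1)=f_0(\xi^*)$, the error fraction on this cycle is
$$\bar\theta:=\frac{D_{f_0}(\xi^*+a^*w_1,\xi^*)}{a^*}=-q_1(\xi^*)=\frac{\tau}{\tau+\kappa(1-\tau)},\qquad\tau=\frac{c-\xi_1^*}{\xi_m^*-\xi_1^*}.$$
Read as a Riemann sum, the equation $\sum_iq_i(\xi^*)=0$ gives $\tau^2=\kappa(1-\tau)^2+O(1/m)$. Thus $\bar\theta\to1/(1+\sqrt\kappa)$ as $m\to\infty$. Fix $m$ so large that
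$$\frac1{1-\bar\theta}<1+\frac1{\sqrt\kappa}+\eta.\tag{11}$$

**Step 3: the instance.** We add two points so that the first step lands near the cycle and off the optimal face. For small $s>0$, work in $H\times\mathbb R^2$ with
$$f(y,z)=f_0(y)+\tfrac12\|z\|^2+\langle\nu,z\rangle,\qquad\nu=(\tfrac s4,\tfrac s2),$$
$$x_0=\big(0,(s,0)\big),\qquad x_1=\big(\tfrac{s^2}2\xi^*,(-s^3,s^3)\big),\qquad\mathcal X=\operatorname{conv}\{x_0,x_1,(w_1,0),\dots,(w_m,0)\}.$$
We have $\langle\nu,z\rangle\ge0$ on $\mathcal X$. So the solution is the origin, which is the barycenter of the points $(w_i,0)$ and is not a vertex.

The linear function $\langle\nabla f(x_0),\cdot\rangle$ is positive at $x_0$, zero at each $(w_i,0)$, and equal to $-\frac34s^4$ at $x_1$. Hence the first step does lead to $x_1$, and $G_0=D_f(x_1,x_0)=\frac{s^2}2+O(s^4)$.

**Step 4: the run follows the cycle.** Write $x_t=(y^{(t)},z^{(t)})$ and rescale:
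$$\xi^{(t)}=S^{t-1}y^{(t)}/G_{t-1},\qquad\zeta^{(t)}=z^{(t)}/G_{t-1}.$$
Initially $\xi^{(1)}=\xi^*+O(s^2)$ and $\zeta^{(1)}=O(s)$.

Consider an iteration at which $\xi=\xi^{(t)}$ lies in a small fixed $\|\cdot\|_\circ$-ball around $\xi^*$ and $\zeta=\zeta^{(t)}$ has norm at most $1$. Put $G=G_{t-1}\le G_0$, and relabel the coordinates by $S^{t-1}$. The gradient is then $(Gq(\xi),G\zeta+\nu)$.

Among the points $(w_i,0)$, the unique best is $(w_1,0)$, with value $Gq_1(\xi)\le-G\bar\theta/2$. The two added points have norm $O(s)$ and satisfy $\langle\nu,z\rangle\ge0$, so their values are at least $-O(s)G$. For small $s$, the LMO therefore returns $(w_1,0)$.

Write $\gamma_t=aG$ and $y^+=(1-aG)\xi+aw_1$. By homogeneity, the stationarity equation $\omega'(\gamma_t)=G$ of the line search becomes
$$\langle q(y^+)-q(\xi),\,w_1-G\xi\rangle+aG^2\|\zeta\|^2=1 .$$
At $G=0$ this is (10). Near $(\xi^*,a^*)$ its left side is smooth and has positive derivative in $a$. By the implicit function theorem, it has a solution within $O(G)$ of that of (10), uniformly in $\xi$ and $\zeta$. For small $s$ we have $aG\in(0,1)$, so this solution is the LS step, by strict convexity of $\omega$. Moreover,
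$$\theta_t=\frac{D_{f_0}(y^+,\xi)+\frac12a^2G^2\|\zeta\|^2}{a},\qquad \xi^{(t+1)}=\frac{Sy^+}{1-(1-\theta_t)aG}=T(\xi)+O(G).$$
Also $\|\zeta^{(t+1)}\|\le\|\zeta^{(t)}\|$, because $z^{(t+1)}=(1-\gamma_t)z^{(t)}$ and $G_t\ge(1-\gamma_t)G_{t-1}$.

So there are constants $\varrho<1$ and $C'$, independent of $s$, such that
$$\|\xi^{(t+1)}-\xi^*\|_\circ\le\varrho\,\|\xi^{(t)}-\xi^*\|_\circ+C'G_{t-1}.$$
For small $s$, induction keeps $\xi^{(t)}$ in the ball for all $t$. Since $G_t\to0$, we get $\xi^{(t)}\to\xi^*$ and $\theta_t\to\bar\theta$.

By (4) and $\gamma_t\to0$,
$$\log(1-\gamma_t)=\Big(\frac1{1-\bar\theta}+o(1)\Big)\log\frac{G_t}{G_{t-1}}.$$
Summing, and using $G_t=\Theta(1/t)$ from Proposition 4.2(1),
$$h_{t+1}\ge\langle\nu,z^{(t+1)}\rangle=\frac{s^4}4\prod_{i=1}^t(1-\gamma_i)=t^{-1/(1-\bar\theta)+o(1)}.$$
Together with (11), this proves the claim. ∎
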